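# Optimal Worst-case Speed of Morrison-type Algorithms for Convex Programs

Claude

*Autonomous unpublished manuscript*

This paper determines how far $N$ exact minimizations of Morrison-type functionals can reduce the constraint violation of a convex program in the worst case. The functionals are fixed in advance and their parameter is chosen by a deterministic rule. If the parameter may never exceed the optimal value, the tangent rule is optimal, and its exact worst-case factor is $(2\cos\frac{\pi}{N+3})^{-N-3}$. Without this restriction the optimal factor has order $\Lambda^{-N}$, for a constant $3.47\le\Lambda\le3.49$ that does not depend on the functionals. An explicit algorithm attains the base $3.47$.

## 1. Introduction

The method proposed by Morrison [8] in 1968 replaces a constrained problem by a sequence of least squares problems, each depending on a guess of the optimal value. Kurcyusz and Majchrzak [6] treat the problem

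$$\text{minimize } f(x)\ \text{ subject to } g(x)\le 0, \tag{1}$$

where $g\ge0$, by successive minimization of the functionals

$$I_k(x,M_k)=\psi_k(f(x)-M_k)+\mu_k(g(x)). \tag{2}$$

Morrison's choice is $\psi_k(t)=\mu_k(t)=t^2$. Three rules for selecting $M_k$ are shown in [6] to converge, and all of them keep $M_k$ at or below the optimal value $f^*$. Their Algorithm C is the tangent rule, which for the quadratic functional goes back to [5].

The same outer iteration appears in level-set methods [7, 1], as a search for the smallest zero of a convex function. With exact evaluations, the bounds of Aravkin et al. [1] for the Newton and secant methods give a residual $O(2^{-N})$ after $N$ steps, with no assumption on the slope at the zero. Such estimates rest on an inequality familiar from the work of Radzik [11]. Dadush et al. [2] try a doubled Newton step, which may pass the zero, and thereby halve a Bregman divergence every two iterations. We know of no earlier residual guarantee for this class with a base larger than 2.

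Minimax search was studied by Kiefer [4]. For the zero of a convex function it was studied by Gross and Johnson [3], who derived a functional equation for the length of the final bracket. Related recent work concerns convex line search [10] and minimax root finding under two-sided slope bounds [12].

Here we ask for the best possible choice of $M_k$ when $f$ and $g$ are convex. The aim is a point with $f(x)\le f^*$ and small $g(x)$. Minimizations are exact, rules are deterministic, and the sequence $\psi_k,\mu_k$ is arbitrary but fixed in advance. The violation is measured relative to the starting slope times the starting bracket for $f^*$. We obtain the following.

* A one-dimensional recursion gives the exact minimax guarantee for every $N$ (Theorem 1).
* This guarantee has order $\Lambda^{-N}$, with $3.47\le\Lambda\le3.49$ (Theorem 2). For Morrison's functional the same base governs the absolute error (Theorem 3).
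* Among rules with $M_k\le f^*$, Algorithm C is exactly optimal, and its base is 2 (Theorem 4).
* An explicit rule with base $3.47$ needs no upper bound on $f^*$ (Theorem 5).

Thus the worst-case number of minimizations required by Algorithm C can be cut asymptotically by between 44 and 45 per cent, and no further. The hard problems depend on $N$, so there is no conflict with the higher orders of convergence announced in [6] for larger exponents in $\psi_k$.

## 2. Properties of a Single Minimization

Let $X$ be a real vector space and let $f,g:X\to R$ be convex, with $g\ge0$. We assume that (1) has a solution $x^*$, but impose no constraint qualification. As in [6], the functions $\psi_k:R\to R_+$ and $\mu_k:R_+\to R_+$ satisfy:

(H1) they vanish at zero and increase strictly on $R_+$;

(H2) $\psi_k$ is even;

(H3) they are convex and differentiable.

Hence $\psi_k'(0)=0$, and both derivatives are positive on $(0,\infty)$. Minimizers of (2) are assumed to exist. If there are several, any one may be returned. An *$\varepsilon$-solution* is a point with $f(x)\le f^*$ and $g(x)\le\varepsilon$.

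A *state* is a triple $(x,s,U)$ with $g(x)>0$, $s>0$, $U\ge f^*$ and

$$g(y)\ge g(x)-s\,(f(y)-f(x))\qquad\forall y\in X. \tag{3}$$

For a state we write

$$\varphi=f(x),\qquad \gamma=g(x),\qquad a=\gamma/s,\qquad z=(U-\varphi)/a,$$

and call $z$ its *ratio*. Taking $y=x^*$ in (3) gives $\varphi+a\le f^*$, so $z\ge1$.

The first lemma shows how states arise. Most of it is contained in Section 2 of [6].

LEMMA 1. Let $x'$ minimize $I_k(\cdot,M)$, and put $\varphi'=f(x')$, $\gamma'=g(x')$.

(i) If $M\ge f^*$, then $\varphi'\le M$. If $M=f^*$, then $x'$ solves (1).

(ii) If $M<f^*$, then $M<\varphi'\le f^*$. If also $\gamma'>0$, then (3) holds at $x'$ with $s'=\psi_k'(\varphi'-M)/\mu_k'(\gamma')$.

Proof. (i) If $\varphi'>M$, the segment $[x',x^*]$ contains a point $y$ with $f(y)=M$ and $g(y)\le\gamma'$. This point is better than $x'$. If $M=f^*$, the minimum of $I_k$ is zero.

(ii) Comparison with $x^*$ gives $\varphi'\le f^*$. Suppose $\varphi'\le M$. The segment again contains a point $y$ as above. It is a minimizer, and $g(y)>0$. At $y+\theta(x^*-y)$ the first term of (2) is $o(\theta)$ and the second is at most $(1-\theta)\mu_k(g(y))$, a contradiction.

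Finally, for any $y\in X$ and small $\theta>0$, comparison with $x'+\theta(y-x')$ gives

$$I_k(x',M)\le\psi_k\big(\varphi'-M+\theta(f(y)-\varphi')\big)+\mu_k\big(\gamma'+\theta(g(y)-\gamma')\big).$$

Differentiation at $\theta=0$ yields (3). ∎

LEMMA 2. In a state $(x,s,U)$ take $M=\varphi+\xi a$ with $1\le\xi\le z$, and let $x'$ minimize $I_k(\cdot,M)$.

(i) If $\varphi'\le M$, then $(x,s,M)$ is a state with ratio $\xi$. If in addition $\xi=1$, then $x'$ solves (1).

(ii) If $\varphi'>M$, then either $\gamma'=0$ and $x'$ solves (1), or $(x',s',U)$ is a state. In the latter case $t=\gamma'/\gamma<1$ and

$$s'\le\frac{(1-t)s}{\xi},\qquad a'\ge\frac{\xi a\,t}{1-t},\qquad z'\le\Big(\frac z\xi-1\Big)\frac{1-t}{t}. \tag{4}$$

Proof. By Lemma 1 the two cases are $M\ge f^*$ and $M<f^*$, and only the inequalities need proof. Inequality (3) at $x'$, with $y=x$, gives $\gamma\ge\gamma'+s'\xi a$. This proves $t<1$ and the first two estimates. The third follows from $U-\varphi'\le(z-\xi)a$. ∎

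Algorithm C is the choice $\xi=1$. For that choice the first estimate in (4) is the inequality of [11].

## 3. Optimal Rules

A *rule* selects each $M_k$ deterministically from the starting state, the earlier minimizers, and the values of $f$ and $g$ at these points. It is *safe* if $M_k\le f^*$ on every problem. Our lower bounds use $X=R$ and $f(x)=x$. They remain valid if the rule is also shown the germ of $g$ at each of these points, so higher derivatives do not help.

For $W:(0,\infty)\to[1,\infty]$ define

$$KW(h)=\inf_{y>h}\frac{h\,W(y)}{y-h}=\inf_{0<t<1}\frac{t}{1-t}\,W(h/t),\qquad TW=W\cdot(1+KW). \tag{5}$$

Let $Z_0=Y_0$ equal $1$ on $(0,1)$ and $\infty$ on $[1,\infty)$, and put

$$Z_{n+1}=TZ_n,\qquad Y_{n+1}=1+KY_n. \tag{6}$$

We shall use the following properties.

(P1) $K$ and $T$ preserve pointwise inequalities and commute with the dilations $W\mapsto W(\lambda\,\cdot)$.

(P2) $KW(h)/h$ is nondecreasing.

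(P3) $Y_n$ and $Z_n$ are nondecreasing, right-continuous, finite exactly on $(0,1)$, and tend to $1$ as $h\to0$.

(P4) $Z_n\le Z_{n+1}$, and $(Z_n(h)-1)/h$ is nondecreasing.

The first two can be read from (5). Property (P3) follows by induction: $KW$ is an infimum of functions continuous in $h$, hence upper semicontinuous, and it is nondecreasing. Property (P4) follows by induction from $Z_{n+1}-1=(Z_n-1)+Z_nKZ_n$.

Example 1. On $(0,1)$ one finds $KZ_0=h/(1-h)$ and

$$Y_1=Z_1=\frac1{1-h},\qquad Y_2=\frac{(1+h)^2}{(1-h)^2},\qquad Z_2=\frac{(1+h)^2}{(1-h)^3}.$$

THEOREM 1. Fix the functions $\psi_k,\mu_k$, and let $N\ge0$, $h>0$ and $1\le z<\infty$.

(i) If $z<Z_N(h)$, there is a rule which, from every state with ratio $z$, finds an $h\gamma$-solution within $N$ minimizations.

(ii) If $z>Z_N(h)$, then for every rule there are a problem and a state with ratio $z$ such that neither the starting point nor any of the first $N$ minimizers is an $h\gamma$-solution. One can take $X=R$, $f(x)=x$ and $g$ piecewise linear.

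(iii) For safe rules, (ii) holds whenever $z>Y_N(h)$.

For the lower bounds we build $g$ while the rule runs, in the manner of the resisting oracles of [9]. Let $X=R$ and $f(x)=x$.

A *position* consists of numbers $p<U$ and a convex piecewise linear function $g$ on $(-\infty,p]$, with value $\gamma>0$ and left derivative $-s<0$ at $p$. We put $a=\gamma/s$ and $z=(U-p)/a$, and require $z>1$. A *completion* is a nonnegative convex extension of $g$ to $R$ that vanishes on $[U,\infty)$. The *linear completion* equals $\max\{0,\gamma-s(x-p)\}$ for $x\ge p$. It has $f^*=p+a<U$.

Fix $\varepsilon>0$ and $\kappa>1$. A position is *$n$-hard* if $z>Z_n(\kappa^n\varepsilon/\gamma)$. By (P3) this forces $\gamma>\varepsilon$.

LEMMA 3. Suppose a position is $(n+1)$-hard and

$$\psi_k'\big((\kappa-1)v/s\big)>s\,\mu_k'(v)\qquad\text{for }\varepsilon\le v\le\gamma. \tag{7}$$

Then for every $M$ it can be extended to an $n$-hard position with $[p',U']\subset[p,U]$, $\gamma'\le\gamma$ and $s'\le s$, such that a single point outside $[p',U']$ minimizes $I_k(\cdot,M)$ for all completions. If $M\le p+a$, the same holds with hardness defined by $Y_n$ instead of $Z_n$.

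Proof. Put $\bar M=\max\{M,p+a\}$, $\xi=(\bar M-p)/a\ge1$ and $u=\kappa^{n+1}\varepsilon/\gamma$.

Suppose first that $\xi>Z_n(u)$. Then $\xi>1$, so $M=\bar M$. Choose $z'$ with $Z_n(u)<z'<\min\{\xi,z\}$ and replace $U$ by $U'=p+z'a$. The new position is $n$-hard, and the point $M>U'$ gives $I_k=0$.

Suppose now that $\xi\le Z_n(u)$. Then $z/\xi-1>KZ_n(u)$, so for some $t\in(0,1)$

$$\Big(\frac z\xi-1\Big)\frac{1-t}t>Z_n(u/t). \tag{8}$$

Continue $g$ beyond $p$ along the line of slope $-s'$, where $s'=(1-t)s/\xi<s$. This preserves convexity. The line has the value $t\gamma$ at $\bar M$ and vanishes at $L=\bar M+b$, where $b=\xi at/(1-t)$. The left side of (8) equals $(U-\bar M)/b$, so $L<U$.

Stop the line at $p'=L-b/\kappa$, where its value is $\gamma'=t\gamma/\kappa$, and keep $U$. Then

$$z'=1+\kappa\,\frac{U-L}b\ \ge\ \frac{U-\bar M}b\ >\ Z_n(u/t)=Z_n(\kappa^n\varepsilon/\gamma').$$

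So the new position is $n$-hard, and $\gamma'>\varepsilon$. Moreover $p'-M\ge(\kappa-1)\gamma'/s'$. By (7), the left derivative of $I_k(\cdot,M)$ at $p'$, namely $\psi_k'(p'-M)-s'\mu_k'(\gamma')$, is positive. For every completion $I_k(\cdot,M)$ is convex and coercive. Its minimizers therefore lie in $(-\infty,p')$ and do not depend on the completion.

In the last assertion $\xi=1$ and $z-1>KY_n(u)$, so the second construction applies. ∎

Proof of Theorem 1. (i) If $h\ge1$, the starting point suffices. This covers $N=0$. Let $h<1$ and $z<Z_{n+1}(h)$, and write $q=KZ_n(h)\in(0,\infty)$. If $z<1+q$, take $\xi=1$. Otherwise take any $\xi$ with

$$z/(1+q)<\xi<\min\{z,Z_n(h)\}.$$

In both cases $z/\xi-1<q$. Apply Lemma 2, and suppose it does not produce a solution. In its case (i), $\gamma$ is unchanged and the new ratio is $\xi<Z_n(h)$. In its case (ii), $\gamma'=t\gamma$ and $z'<q(1-t)/t\le Z_n(h/t)$. By induction, $n$ further minimizations suffice.

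(ii) Here $h<1$. By (P3) there is $\kappa>1$ with $z>Z_N(\kappa^{N+1}h)$. Choose $\delta>0$ so small that

$$\psi_k'((\kappa-1)h)>\delta\,\mu_k'(\delta),\qquad k=1,\dots,N.$$

Put $\varepsilon=h\delta$, $U=z$, and $g(x)=\delta(1-x)$ for $x\le p=1-1/\kappa$. This position has ratio $1+\kappa(z-1)\ge z$ and is $N$-hard. For each of its completions, $(0,\delta,U)$ is a state with ratio $z$ and $g(0)=\delta$.

Condition (7) holds, and it persists when $s$ and $\gamma$ decrease. So Lemma 3 answers all $N$ parameters chosen by the rule and leaves a $0$-hard position. The linear completion of that position is consistent with all the answers, germs included. Each returned point lies either to the left of the final $p$, where $g>\varepsilon$, or to the right of the final $U$, where $f>f^*$.

(iii) At every stage the linear completion is consistent with the answers given so far. A safe rule must therefore choose $M\le p+a$, and the last assertion of Lemma 3 applies. ∎

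The starting state in this proof is itself produced by a minimization. Indeed, for small $\delta$ the point $0$ minimizes $I_0(\cdot,M_0)$, where $\psi_0'(-M_0)=\delta\mu_0'(\delta)$.

## 4. The Optimal Speed

For a state put $G=s(U-\varphi)=z\gamma$. Let $e_N$ be the infimum of the numbers $e$ for which some rule finds an $eG$-solution within $N$ minimizations, on every problem and from every state.

THEOREM 2. There is a constant $\Lambda$ with $3.47\le\Lambda\le3.49$ such that, for every fixed sequence $\psi_k,\mu_k$ satisfying (H1)–(H3) and every $N\ge1$,

$$\tfrac1{1024}\,\Lambda^{-N}\le e_N\le\Lambda^{1-N}. \tag{9}$$

For Morrison's functional no starting state is needed. Consider the problems with $0<f^*\le1$; other brackets reduce to this one by translation and scaling. Let $E_N$ be the infimum of the $\varepsilon$ for which some rule always obtains, among $N$ minimizers, a point with $f(x)\le f^*+\varepsilon$ and $g(x)\le\varepsilon$.

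THEOREM 3. Let $\psi_k(t)=\mu_k(t)=t^2$. There is $c_0>0$ such that, for $N\ge2$,

$$c_0N^{-1/2}\Lambda^{-N}\le E_N\le\tfrac12\Lambda^{3-N}.$$

Both theorems follow from estimates of the numbers $h_n=\min\{h:Z_n(h)\ge2\}$. By (P3) and (P4), these exist, lie in $(0,1]$ and do not increase.

Property (P4) also gives $Z_n(h)\le1+h/h_n$ for $h<h_n$, and the reverse inequality for $h\ge h_n$. Consequently, with $Q(h)=\max\{1,h^2\}$,

$$h/h_n\le Z_n(h)\le Z_1(h/h_n),\qquad KZ_n(h)\ge h/h_n,\qquad Z_{n+1}(h)\ge Q(h/h_n). \tag{10}$$

LEMMA 4. The limit $\Lambda=\lim h_n^{-1/n}$ exists, $h_n\le\Lambda^{1-n}$, and $3.47\le\Lambda\le3.49$.

Proof. Applying $T^m$ to the upper estimate in (10) gives $Z_{n+m}(h)\le Z_{m+1}(h/h_n)$. Hence $h_{n+m}\ge h_nh_{m+1}$, and the sequence $n\mapsto h_{n+1}$ is supermultiplicative. By Fekete's lemma, $h_{n+1}^{1/n}$ converges to its supremum. This proves the first two assertions.

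To locate $\Lambda$ we use a test function, as in the Collatz–Wielandt bounds for eigenvalues. Let $V(h)=(1+h)^6$. The infimum defining $KV(h)$ is attained at $y=(1+6h)/5$, and

$$TV(h)=(1+h)^6+c\,h(1+h)^{11},\qquad c=6^6/5^5=14.92992.$$

Thus

$$TV(h)-V(\lambda h)=h\sum_{j=0}^{11}p_jh^j,\qquad p_j=c\binom{11}j-\binom6{j+1}(\lambda^{j+1}-1).$$

The coefficients with $j\ge6$ are positive. The others are as follows, the first three columns being exact.

| $\lambda$ | $p_0$ | $p_1$ | $p_2$ | $p_3$ | $p_4$ | $p_5$ |
|---|---|---|---|---|---|---|
| 3.47 | 0.10992 | −1.38438 | 5.50714 | >303 | >1914 | >5152 |
| 3.49 | −0.01008 | −3.47238 | −9.02538 | >253 | >1826 | >5091 |

In the first row $p_1^2<2<4p_0p_2$, so

$$TV(h)\ge V(3.47h)\qquad\forall h>0. \tag{11}$$

Since $Z_1(h)\ge\exp h\ge V(h/6)$, property (P1) gives $Z_{n+1}(h)\ge V(3.47^nh/6)$. Therefore $\Lambda\ge3.47$.

The signs in the second row show that $\sum p_jh^{j-3}$ is increasing. Also

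$$TV(0.09)<5.145<5.149<V(H),\qquad H=3.49\cdot0.09=0.3141.$$

Hence $TV(h)\le V(3.49h)$ for $h\le0.09$.

Let $W=V$ on $(0,H)$ and $W=\infty$ on $[H,\infty)$. For $h<0.09$ the point $(1+6h)/5$ is below $H$, so $TW(h)=TV(h)\le W(3.49h)$. For $h\ge0.09$ the right side is infinite. Thus $TW(h)\le W(3.49h)$ for all $h$. Since $Z_0(h)\le W(Hh)$, we obtain $Z_n(h)\le W(3.49^nHh)$. As $W(0.1)<2$, it follows that $\Lambda\le3.49$. ∎

LEMMA 5. For every $m\ge0$, $h_m\ge\Lambda^{-m}/512$.

Proof. Since $y^2/(y-h)\ge4h$, we have $TQ(h)\ge Q(2h)$. By (10), $Z_{m+1+i}(h)\ge Q(2^ih/h_m)$. Hence

$$D_i:=6\cdot2^{-i}h_m\ge2h_{m+i},\qquad i\ge0.$$

Let $y\ge D_i$ and $j\ge m+i$. Then $KZ_j(y)\ge2$ by (10). For $u\ge1$, property (P2) and the weighted inequality of the means give

$$1+KZ_j(uy)\ge1+uKZ_j(y)\ge u^{2/3}\,(1+KZ_j(y)).$$

The function $Z_{m+i+3}$ is the product of $Z_{m+i}$ and three factors of this kind. So $Z_{m+i+3}(y)/y^2$ is nondecreasing on $[D_i,\infty)$. The function $y^2/(y-h)$ increases for $y\ge2h$. Therefore, when $h\le D_{i+1}$, the infimum defining $KZ_{m+i+3}(h)$ may be restricted to $y\le D_i$.

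It now follows by induction on $i$ that

$$Z_{m+i+3}(h)\ge Z_i\big(h/(12h_m)\big)\qquad\text{for }h\le D_i.$$

Indeed, for $i=0$ the right side is $1$, and the step from $i$ to $i+1$ uses only values on $(0,D_i]$.

For large $i$, Lemma 4 gives $h_i\le2^{-i-1}$. We may then take $h=12h_mh_i$, which yields $h_{m+i+3}\le12h_mh_i$. Iterating and taking roots, we obtain $\Lambda^{-m-3}\le12h_m$. Finally, $12\cdot3.49^3<512$. ∎

Proof of Theorem 2. If $e>h_N$, then $Z_N(ez)>z$ by (10), and Theorem 1 (i) applies with $h=ez$. If $e<h_N/2$, then Theorem 1 (ii) applies with $z=2$ and $h=2e$. So $h_N/2\le e_N\le h_N$, and Lemmas 4 and 5 give (9). ∎

Proof of Theorem 3. Minimize first with $M=0$. This solves the problem or gives a state with $U=1$ and $s=\varphi/\gamma$, for which

$$z\gamma^2=\varphi(1-\varphi)\le1/4.$$

If $\varepsilon>h_{N-2}/2$, then $Z_{N-1}(\varepsilon/\gamma)>z$ by (10). Theorem 1 (i) and Lemma 4 give the upper bound.

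For the lower bound take $\kappa=1+2/N$ and the position

$$p=0,\qquad U=1,\qquad g(x)=s(1/2-x),\qquad s=N^{-1/2}.$$

Its ratio is 2, and (7) reduces to the true inequality $\kappa-1>s^2$. Since $\kappa^{N+1}\le\exp3<21$, the position is $(N+1)$-hard for $\varepsilon=h_{N+1}/(42\sqrt N)$.

After $N$ applications of Lemma 3 it is $1$-hard. Its data then satisfy $\gamma>\varepsilon$, $s\le1$ and $z>1+\varepsilon/\gamma$. For the linear completion,

$$U-f^*=(z-1)\gamma/s>\varepsilon.$$

Every returned point thus has $g>\varepsilon$ or $f>f^*+\varepsilon$. Lemma 5 completes the proof. ∎

## 5. Algorithms C and D

THEOREM 4. Let $N\ge1$ and

$$\rho_N=\Big(2\cos\frac\pi{N+3}\Big)^{-N-3}\sim2^{-N-3}.$$

From any state, Algorithm C finds a $\rho_N\,s(f^*-\varphi)$-solution within $N$ minimizations. For any fixed sequence $\psi_k,\mu_k$ and any $\rho<\rho_N$, no safe rule always finds a $\rho\,s(U-\varphi)$-solution within $N$ minimizations.

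Proof. Suppose Algorithm C has not solved the problem, and let $a_0,\dots,a_N$ belong to its successive states. Then $\sum a_i\le f^*-\varphi$, and (4) gives $\gamma_i/\gamma_{i-1}\le a_i/(a_{i-1}+a_i)$. Hence $\gamma_N\le F\cdot s(f^*-\varphi)$, where

$$F=\frac{a_0}{a_0+\dots+a_N}\prod_{i=1}^N\frac{a_i}{a_{i-1}+a_i}.$$

The function $\log F$ is concave in the variables $\log a_i$, so any critical point is a global maximum. Put

$$\theta=\frac\pi{N+3},\qquad\sigma_j=\sin j\theta,\qquad a_i=\frac1{\sigma_{i+1}\sigma_{i+2}}=\frac{\cot(i+1)\theta-\cot(i+2)\theta}{\sin\theta}.$$

Then $a_{i-1}+a_i=2\cos\theta/(\sigma_i\sigma_{i+2})$ and $\sum a_i=2\cos\theta/\sin^2\theta$. Since $\sigma_0=\sigma_{N+3}=0$, for all $0\le i\le N$ we have

$$\begin{aligned}2\cos\theta\,\frac{\partial\log F}{\partial a_i}&=2\cos\theta\,\sigma_{i+1}\sigma_{i+2}-\sigma_i\sigma_{i+2}-\sigma_{i+1}\sigma_{i+3}-\sin^2\theta\\&=\sigma_{i+2}^2-\sigma_{i+1}\sigma_{i+3}-\sin^2\theta=0.\end{aligned}$$

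At this point

$$t_i:=\frac{a_i}{a_{i-1}+a_i}=\frac{\sigma_i}{2\cos\theta\,\sigma_{i+1}}.$$

So $\prod t_i=(2\cos\theta)^{-N-1}$, while $a_0/\sum a_i=(2\cos\theta)^{-2}$. Thus $\max F=\rho_N$.

For the converse keep these $a_i,t_i$ and put $z_i=(a_i+\dots+a_N)/a_i$. Then $z_N=1$ and $z_{i-1}=1+z_it_i/(1-t_i)$. If $h<\prod t_i$, backward induction using (5) gives

$$Y_{N-i}\big(h/(t_1\cdots t_i)\big)\le z_i.$$

In particular $Y_N(h)\le z_0$. Since $\prod t_i=\rho_Nz_0$, we can choose such an $h$, and $z>z_0$, with $h/z>\rho$. Theorem 1 (iii) now applies. ∎

The optimal rule of Theorem 1 requires the functions $Z_n$. Replacing them by the test function $V$ gives a rule in closed form. We now allow $U=\infty$ in a state; Lemma 2 is unaffected.

Algorithm D. Start with $U=\infty$ and a tolerance $\varepsilon>0$. While $\gamma>\varepsilon$, minimize with $M=\varphi+\xi a$, where $w=z^{1/6}-1$ and

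$$\xi=\begin{cases}4&\text{if }U=\infty,\\(1+w/3.47)^6&\text{if }U<\infty\text{ and }6\gamma w>\varepsilon,\\1&\text{otherwise.}\end{cases}$$

Update the state by Lemma 2, stopping if that lemma yields a solution.

THEOREM 5. Let $G^*=s(f^*-\varphi)$ in the starting state, and let $\varepsilon<G^*$. Algorithm D finds an $\varepsilon$-solution within $1+\lceil\log_{3.47}(6G^*/\varepsilon)\rceil$ minimizations.

Proof. Put $\lambda=3.47$, and suppose no solution is met. If $U=\infty$ after $j$ steps, then (4) has divided $s$ by at least $4^j$, so

$$\gamma\le s(f^*-\varphi)\le4^{-j}G^*.$$

If $U$ becomes finite at step $j+1$, then $z=4$ and $w<1/\lambda$. Hence $\gamma w\le\lambda^{-j-1}G^*$.

Consider a step of the second kind, and put $u=w/\lambda$. Then $\xi=V(u)$ and $z=V(\lambda u)$, so $z/\xi-1\le KV(u)$ by (11). In case (i) of Lemma 2, $\gamma$ is unchanged and $w$ becomes $u$. In case (ii), $\gamma'=t\gamma$, and (4), (5) give $z'\le V(u/t)$, that is, $w'\le u/t$. Either way $\gamma w$ is divided by at least $\lambda$.

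Within $\lceil\log_\lambda(6G^*/\varepsilon)\rceil$ steps we therefore reach $\gamma\le\varepsilon$ or $6\gamma w\le\varepsilon$. In the latter case one step with $\xi=1$ suffices, because $z'\ge1$ and (4) give

$$t\le1-1/z\le\ln z\le6w.\qquad∎$$

Since $G^*\le G$, Algorithm D needs at most $0.558\log_2(G/\varepsilon)+O(1)$ minimizations. In the worst case every rule needs at least $0.554\log_2(G/\varepsilon)-O(1)$, and every safe rule at least $\log_2(G/\varepsilon)-O(1)$.

Remark 1. Theorems 1, 2, 4 and 5 also hold for the root-finding problem of [1] with exact evaluations. There $v$ is a nonincreasing convex function having a smallest zero, and a query at $M$ returns $v(M)$ and a subgradient. Put $f(x)=x$, $g=\max\{v,0\}$ and $x'=M$. The two cases of Lemma 2 are now distinguished by whether $g(M)$ vanishes, and the proof of (4) uses only $\varphi'\ge M$. In both constructions of Lemma 3 the point $M$ lies outside $[p',U']$, so (7) is not needed.

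Remark 2. The lower bounds cover every preassigned schedule of weights $p_k>0$ and exponents $r_k>1$ in $\psi_k(t)=p_k|t|^{r_k}$. They cannot extend to functionals chosen freely after the starting state is seen. Indeed, for $M\le f^*$ any minimizer satisfies $\mu_k(g(x'))\le\psi_k(U-M)$, so a sufficiently large multiple of $\mu_k$ reaches any tolerance in one minimization.
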